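# Selective Inference in Growth Curve Models without a Pilot Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fission adds and subtracts Gaussian noise so that one copy of a longitudinal outcome serves for variable selection and another for inference. For Gaussian growth curve models, Lei, Zhang and Cao (2026) justified this procedure when the covariance is estimated from a vanishing fraction of the participants. We give conditions under which the whole sample can be used, for an arbitrary selector and a fixed number of reported contrasts.

A finite-sample bound controls the conditional error through the accuracy of the covariance estimator and its sensitivity to shifts of the selected coefficients. Accuracy alone is insufficient: a root-$N$ consistent estimator can bring conditional coverage arbitrarily close to zero. The bound concerns the projection formed with the estimated weights. It transfers to the true weights under common intercept and slope supports, a noninformative schedule and regularity conditions. When the covariance estimator is efficient and the design is regular, a second fission, applied to the variance components, gives asymptotically valid inference for the true-weight projection. This holds with unequal supports, informative schedules and subexponentially many candidate models of growing size.

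## 1 Introduction

### 1.1 Data Fission in Longitudinal Growth Curve Models

Studies of development often screen many baseline covariates and then report intervals for the few that appear related to initial status or growth. These intervals must account for the screening. If the outcome $Y$ is Gaussian with known covariance $\Sigma_0$, one can draw $W\sim N(0,\Sigma_0)$, select with $Y+\tau W$, and estimate with the independent vector $Y-W/\tau$ (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025).

In practice the noise is drawn with an estimated covariance. Its empirical variance then reveals the estimate to the selector, along with whatever the estimate encodes about $Y$.

### 1.2 Estimated Covariance and the Remaining Gap

A single Gaussian vector with arbitrary unknown covariance cannot be split exactly into independent parts (Dharamshi et al., 2024). Approximate results have restricted the selector or the dimension.

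- Rasines and Young (2023) estimate the variance from half the sample, and let selection depend on a limited number of linear statistics.
- Leiner et al. (2025) treat an estimated variance in fixed dimension. They leave finite samples and high dimensions open.
- Perry, Panigrahi and Witten (2026) allow non-Gaussian data and a consistent covariance estimate, for selection by penalized M-estimation in fixed dimension.

The closest work is Lei, Zhang and Cao (2026), henceforth LZC. Their main theorem allows any selector, but requires a pilot of $N_s=o(N)$ of the $N$ participants and a root-$N_s$ consistent estimate. It concerns one model of bounded size whose selection probability does not vanish. The intercept and slope must use the same covariates, and the observation schedule must be noninformative. The simulations of LZC estimate the covariance from the full sample, a case that their theorem does not cover.

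### 1.3 Proposed Framework

We keep the Gaussian model and the arbitrary selector, and prove four results.

1. Theorem 3.1 is a finite-sample bound for the unchanged plug-in procedure, centered at the estimated-weight projection. It allows full-sample estimators, models of any size and rare selection events. With Proposition 3.3 it recovers the theorem of LZC and replaces their rate condition by consistency.
2. Theorem 3.4 shows that the pilot requirement cannot simply be deleted, and that our sensitivity condition cannot be weakened from $o_p(1)$ to $O_p(1)$.
3. Theorem 4.1 gives a corrected estimator for the original target of LZC. Under efficient covariance estimation and mild design conditions, it needs no pilot, common support, noninformative schedule or bounded model size.
4. Proposition 5.1 supplies a full-sample estimator for Theorem 3.1 under entropy and approximation conditions. For a single model it may converge arbitrarily slowly.

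The first proof conditions on the complement of the reported contrasts, as in Lee et al. (2016), and compares the remaining density with its own translates. Stability also underlies the work of Zrnic and Jordan (2023), who impose it on the selector. Here it is imposed only on the covariance estimator.

## 2 Model Framework and Inferential Targets

### 2.1 Growth Curve Model

Participant $i\le N$ has covariates $x_i\in\mathbb R^p$ and observation times $t_i\in\mathbb R^{n_i}$. With $Z_i=(1,t_i)$, the outcomes are independent and
$$Y_i\sim N\{Z_im(x_i),\ Z_iDZ_i^\top+\sigma^2I\},$$
where $m:\mathbb R^p\to\mathbb R^2$ is unknown. Stacking the $n=\sum_i n_i$ observations gives $Y\sim N\{\mu,\Sigma(\theta)\}$. The matrix $\Sigma(\theta)=\sum_{j=1}^4\theta_j\dot\Sigma_j$ is linear in $\theta=(\sigma^2,D_{11},D_{12},D_{22})$.

The true value $\theta_0$ is fixed, with $\sigma_0^2>0$ and $D_0\succ0$, and $\Sigma_0=\Sigma(\theta_0)$. We condition on the design unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm and put
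$$\|\theta\|_*=\|\Sigma_0^{-1/2}\Sigma(\theta)\Sigma_0^{-1/2}\|.$$
The $i$th block of $\Sigma_0$ dominates both $\sigma_0^2I$ and $Z_iD_0Z_i^\top$, so $\|\theta\|_*\le C(\theta_0)\|\theta\|$.

### 2.2 Data-Driven Variable Selection

Let $\hat\theta=\hat\theta(Y)$ be a measurable estimator with $\Sigma(\hat\theta)\succ0$. Fix $\tau>0$, draw $W\mid Y\sim N\{0,\Sigma(\hat\theta)\}$, and set
$$Y^{\rm sel}=Y+\tau W,\qquad Y^{\rm inf}=Y-W/\tau .$$
The selected model $\hat M$ is any measurable function of $Y^{\rm sel}$ with values in a finite collection $\mathcal M$. Put $H=1+\log|\mathcal M|$.

A model $M$ specifies intercept covariates $M_I$ and slope covariates $M_S$. Its design $X_M$ has rows $(1,x_{i,M_I}^\top,t,t\,x_{i,M_S}^\top)$ and full column rank $d_M$. It also specifies the contrasts to be reported, through a $k\times d_M$ matrix $K_M$ of rank $k$. The number $k$ is fixed, while $d_M$ and $p$ may grow. A single interval has $k=1$, and LZC take $K_M=I$.

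### 2.3 Targets of Post-Selection Inference

Define
$$A_M(\theta)=K_M\{X_M^\top\Sigma(\theta)^{-1}X_M\}^{-1}X_M^\top\Sigma(\theta)^{-1},$$
$$\beta_M(\theta)=A_M(\theta)\mu,\qquad V_M(\theta)=(1+\tau^{-2})A_M(\theta)\Sigma(\theta)A_M(\theta)^\top .$$
The design-conditional target of LZC is $\beta_M^D=\beta_M(\theta_0)$. The estimated-weight target is $\beta_M(\hat\theta)$. With $\hat\beta=A_{\hat M}(\hat\theta)Y^{\rm inf}$ and $\hat V=V_{\hat M}(\hat\theta)$, let
$$T=\hat V^{-1/2}\{\hat\beta-\beta_{\hat M}(\hat\theta)\},\qquad T^D=\hat V^{-1/2}(\hat\beta-\beta^D_{\hat M}).$$

We measure error conditionally on the entire selection response:
$$\Delta(T)=\sup_{z\in\mathbb R^k}\left|\mathbb P(T\le z\mid Y^{\rm sel})-\Phi_k(z)\right|,$$
where $\Phi_k$ is the standard normal distribution function. For any event $\mathcal A$ determined by $Y^{\rm sel}$,
$$\sup_z|\mathbb P(T\le z\mid\mathcal A)-\Phi_k(z)|\le \mathbb E\{\Delta(T)\mid\mathcal A\}.$$
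Thus $\mathbb E\Delta(T)\to0$ gives validity on every selection event of nonvanishing probability. It also makes the model-wise conditional error vanish on average over $\hat M$, even if every model is rare.

## 3 Selective Inference with a Full-Sample Covariance Estimate

### 3.1 Finite-Sample and Asymptotic Validity

To treat pilot and full-sample estimators together, fix a set $\mathcal P$ of participants. The main case is $\mathcal P=\emptyset$. Let $I_{\mathcal P}$ be the coordinate projection onto their observations, and define
$$\mathcal V_M=\operatorname{col}\{(I-I_{\mathcal P})\Sigma_0A_M(\theta_0)^\top\},\qquad
\lambda^2=\max_{M,\ q\ne0}\frac{\operatorname{Var}\{q^\top A_M(\theta_0)I_{\mathcal P}Y\}}{\operatorname{Var}\{q^\top A_M(\theta_0)Y\}}.$$
When $\mathcal P=\emptyset$, we have $\lambda=0$, and $\mathcal V_M$ is a $k$-dimensional subspace of $\operatorname{col}(X_M)$. The *sensitivity* of the estimator is
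$$\kappa_r=\sqrt n\,\sup\left\{\|\hat\theta(Y+y)-\hat\theta(Y)\|_*:\ y\in\mathcal V_{\hat M},\ y^\top\Sigma_0^{-1}y\le r^2\right\}.$$
It records how far $\hat\theta$ moves when the reported coefficients move by $r$ standard errors.

**Theorem 3.1 (Conditional validity of empirical data fission).** *Let $\mathcal A$ be an event determined by $Y^{\rm sel}$, with probability $\pi>0$. Let $r\ge4$ and $\delta,\kappa\ge0$, and put*
$$\ell=r^2+\log(1/\pi),\qquad L=\ell+\log|\mathcal M|,\qquad \mathcal G=\{\|\hat\theta-\theta_0\|_*\le\delta,\ \kappa_r\le\kappa\}.$$
*If $\ell\le n$, then*
$$\mathbb E\{\Delta(T)\mid\mathcal A\}\le C\left\{\kappa\sqrt\ell+(r\delta+\lambda)\sqrt L+e^{-r^2/16}+\mathbb P(\mathcal G^c\mid\mathcal A)\right\},\tag{1}$$
*where $C$ depends only on $k$ and $\tau$.*

No further condition is placed on the mean, the design or the supports. For $\mathcal P=\emptyset$, the proof uses only the linearity of $\Sigma(\theta)$, so it also covers regression with covariance $\sigma^2I$.

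The asymptotic version uses two conditions as $n\to\infty$.

**Assumption A.** $\sqrt H\,\|\hat\theta-\theta_0\|_*\to_p0$.

**Assumption B.** $\lambda\sqrt H\to0$, and $\kappa_r\to_p0$ for every fixed $r$.

**Corollary 3.2.** *Under Assumptions A and B, $\mathbb E\Delta(T)\to0$.*

To study one particular model, apply these results with $\mathcal M=\{M\}$ and let $\mathcal A$ be the event that the actual selector chooses $M$. Then $H=1$, and Assumption A is plain consistency.

### 3.2 The Design-Conditional Target

**Proposition 3.3.** *Suppose $\|\hat\theta-\theta_0\|=O_p(\delta_N)$ with $\delta_N\downarrow0$.*

*(a) If all $Z_i$ are equal and $M_I=M_S$ for all $M\in\mathcal M$, then $T^D=T$.*

*(b) For one fixed model and a random design satisfying Assumptions 1, 3 and 4 of LZC, $\|T^D-T\|=O_p(\delta_N)$.*

*(c) Let the covariates be fixed and the schedules i.i.d., with $Z_i^\top Z_i\succeq c_0I$ for a constant $c_0>0$. Suppose $M_I=M_S$ and $d_M\le d$ throughout $\mathcal M$. Let $B$ bound, over $i$ and $M$, the norms of the residuals from the least squares regression of $m(x_i)$ on $(1,x_{i,M_I})$. Then $\|T^D-T\|=O_p(B\delta_N\sqrt{d+H})$, where $B$ and $d$ may grow.*

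*Whenever $T^D-T\to_p0$, the conclusion $\mathbb E\Delta(T)\to0$ implies $\mathbb E\Delta(T^D)\to0$.*

For a pilot estimator, take $\mathcal P$ to be the pilot set and condition on it. Then $\kappa_r=0$. For one model and a uniformly drawn pilot, $\mathbb E\lambda^2\le kN_s/N$ (Section B.1). Corollary 3.2 and part (b) therefore give the main theorem of LZC for every consistent pilot estimator.

### 3.3 Sharpness of the Conditions

**Theorem 3.4 (Root-$N$ consistency is insufficient).** *Let $k=\tau=1$ and $\mathcal P=\emptyset$. For any $\alpha,\eta\in(0,1)$, there are a balanced design, a model $M$ with $M_I=M_S$, a full-sample estimator, and events $\mathcal A_N$ determined by $Y^{\rm sel}$ such that*
$$\|\hat\theta-\theta_0\|=O_p(N^{-1/2}),\qquad \kappa_r=O_p(1)\ \text{ for every } r,\qquad \liminf\mathbb P(\mathcal A_N)>0,$$
*and yet $\limsup\mathbb P(|T^D|\le z_{1-\alpha/2}\mid\mathcal A_N)\le\eta$.*

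The estimator in this example is the residual covariance after hard thresholding.

**Remark 3.5.** The product $\delta\sqrt L$ in (1) is also needed. Take $k=\tau=1$, one model, and $\hat\theta=(1+\delta)\theta_0$, so that $\kappa_r=0$. Let $U$ be the standardized value of $A_M(\theta_0)Y^{\rm sel}$. Then $(T,U)$ is Gaussian with correlation $-\delta/(2+\delta)$. On $\mathcal A=\{U>1/\delta\}$, the statistic $T$ converges in law to $N(-1/2,1)$ as $\delta\to0$, while $\delta^2\log(1/\pi)\to1/2$.

## 4 Selective Inference with Unequal Supports

When $M_I\ne M_S$ or the schedule is informative, $\beta_M(\hat\theta)-\beta_M^D$ can be of the same order as $\hat\theta-\theta_0$. A delta-method correction then needs an estimate of $\theta_0$ that is independent of the selection response. The estimate $\hat\theta$ is not.

The procedure already contains a remedy. To first order,
$$\hat\theta^{\rm sel}=\hat\theta(Y^{\rm sel})/(1+\tau^2)$$
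equals $\hat\theta$ plus independent Gaussian noise. Subtracting a suitable multiple of that noise completes a second fission. Let $\omega=1-(1+\tau^2)^{-2}$ and define
$$\hat\theta^{\rm inf}=\hat\theta-\omega^{-1}(\hat\theta^{\rm sel}-\hat\theta),\qquad \tilde\beta=A_{\hat M}(\hat\theta^{\rm inf})Y^{\rm inf},$$
$$\tilde V=\hat V+(1+\omega^{-1})\,\hat J\,\mathcal I(\hat\theta)^{-1}\hat J^\top .$$
Here $\hat J$ is the $k\times4$ derivative of $\theta\mapsto A_{\hat M}(\theta)Y$ at $\hat\theta$, and
$$\mathcal I(\theta)_{ij}=\tfrac12\operatorname{tr}\{\Sigma(\theta)^{-1}\dot\Sigma_i\Sigma(\theta)^{-1}\dot\Sigma_j\}$$
is the Fisher information. If $\Sigma(\hat\theta^{\rm inf})$ is not positive definite, use $\hat\theta$ in its place. For $\tau=1$, the factor $1+\omega^{-1}$ is $7/3$.

Write $\mathcal I_0=\mathcal I(\theta_0)$, $E_j=\Sigma_0^{-1/2}\dot\Sigma_j\Sigma_0^{-1/2}$ and $S_j(e)=\frac12(e^\top E_je-\operatorname{tr}E_j)$.

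**Assumption C.** $H=o(n)$, $\mu^\top\Sigma_0^{-1}\mu=O(n)$, and $\mathcal I_0\succeq c_0nI$ for a constant $c_0>0$.

**Assumption D.** The estimator is efficient at $\theta_0$ and at $(1+\tau^2)\theta_0$. That is, for $\varsigma\in\{1,1+\tau^2\}$ and $e\sim N(0,I_n)$,
$$\varsigma^{-1}\hat\theta(\mu+\sqrt\varsigma\,\Sigma_0^{1/2}e)=\theta_0+\mathcal I_0^{-1}S(e)+o_p(n^{-1/2}).$$

**Theorem 4.1 (Fission of the variance components).** *Under Assumptions C and D,*
$$\mathbb E\,\Delta\{\tilde V^{-1/2}(\tilde\beta-\beta_{\hat M}^D)\}\to0 .$$

The selection stage is unchanged. Appendix A gives a sufficient condition for Assumption D with a nonparametric mean.

## 5 A Working Covariance Estimator

Assumptions A and B can hold with much cruder estimates of the mean. The device is to estimate a variance by the *minimum value* of a penalized criterion, as Yu and Bien (2019) do for the lasso. That value is stable even when the minimizer jumps. We assemble $D$ from three scalar problems, following Solnon, Arlot and Bach (2012).

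Fix $c_0>0$. Let $\mathcal J=\{i:Z_i^\top Z_i\succeq c_0I\}$ and $\nu=\sum_i(n_i-\operatorname{rank}Z_i)$, and suppose $|\mathcal J|,\nu\ge c_0n$. Let $\hat\sigma^2$ be the pooled residual sum of squares from regressing each $Y_i$ on $Z_i$, divided by $\nu$. For $i\in\mathcal J$, put $G_i=(Z_i^\top Z_i)^{-1}$ and $\hat\eta_i=G_iZ_i^\top Y_i$.

Choose a nonrandom class $\mathcal F\subset\mathbb R^{\mathcal J}$ and a penalty $\operatorname{pen}\ge0$. For $q^\top\in\{(1,0),(0,1),(1,1)\}$, define
$$R_q=\inf_{f\in\mathcal F}\Big\{\sum_{i\in\mathcal J}(q^\top\hat\eta_i-f_i)^2+\operatorname{pen}(f)\Big\},\qquad
q^\top\hat Dq=\frac{R_q-\hat\sigma^2\sum_{i\in\mathcal J}q^\top G_iq}{|\mathcal J|}.$$
These equations determine a symmetric $\hat D$. Use a fixed default for $\hat\theta$ unless $\hat D\succ0$ and $\hat\sigma^2>0$.

**Assumption E.** The class $\mathcal F$ is covered by $\exp(n\rho^2)$ Euclidean balls of radius $n^{-1/2}$. For each of the three $q$, some $f^*\in\mathcal F$ satisfies
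$$\sum_{i\in\mathcal J}\{f_i^*-q^\top m(x_i)\}^2+\operatorname{pen}(f^*)\le n\rho^2 .$$

**Proposition 5.1.** *Let Assumption E hold and $\mathcal P=\emptyset$. There are constants $c_1,C>0$, depending only on $c_0,\theta_0,k$, with the following property. If $r\ge1$, $\ell\ge r^2$, $L=\ell+\log|\mathcal M|$ and $\rho^2+L/n\le c_1$, then with probability at least $1-Ce^{-\ell}$,*
$$\|\hat\theta-\theta_0\|\le C(\rho^2+\sqrt{\ell/n}),\qquad \kappa_r\le Cr(\rho+\sqrt{L/n}).$$

Substituting these bounds in (1) has two consequences.

- If $\rho^4H\to0$ and $H=o(n)$, then $\mathbb E\Delta(T)\to0$. For one model it suffices that $\rho\to0$.
- For one model, $\mathbb E\{\Delta(T)\mid\mathcal A\}\to0$ on every sequence of events with $1+\log(1/\pi)=o\{\min(\rho^{-2},\sqrt n)\}$.

No convexity is required. For example, uniformly bounded regression trees with $K$ leaves have log covering number $O\{K\log(np)\}$.

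## 6 Discussion

A pilot sample protects inference because the estimate ignores most of the outcome. Theorem 3.1 shows that it is enough to be insensitive in the few directions being reported, and Theorem 3.4 shows that accuracy alone does not ensure this. When the weights affect the target, Theorem 4.1 accounts for them at the price of efficient estimation.

Gaussianity and a correctly specified covariance family remain assumptions throughout. Proposition 5.1 concerns global minima, so it does not certify greedy trees or locally trained networks, including those in the simulations of LZC. We have not studied numerical performance.

# Appendix

## A Discussion of Assumptions

Assumption D can be met by two steps of the scoring iteration of Anderson (1973). Let Assumption C hold. Let $\hat\mu$ be cross-fitted over a fixed number of participant folds, with $\|\hat\mu-\mu\|^2=o_p(\sqrt n)$ at both covariance scales. Define
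$$\Theta(\vartheta)=\tfrac12\mathcal I(\vartheta)^{-1}\left\{(Y-\hat\mu)^\top\Sigma(\vartheta)^{-1}\dot\Sigma_j\Sigma(\vartheta)^{-1}(Y-\hat\mu)\right\}_{j\le4},$$
and take $\hat\theta=\Theta\{\Theta(\vartheta_1)\}$ with $\vartheta_1=(1,1,0,1)$.

Let $\Theta^*$ be the same map with $\mu$ in place of $\hat\mu$. Since $\mathbb E\Theta^*(\vartheta)=\theta_0$ for all $\vartheta$, both $\Theta^*(\vartheta_1)-\theta_0$ and $\partial\Theta^*(\theta_0)$ are centered quadratic forms of order $O_p(n^{-1/2})$. The second derivatives are $O_p(1)$ near $\theta_0$.

At fixed $\vartheta$, conditioning on the other folds shows that $\Theta-\Theta^*=o_p(n^{-1/2})$. By Cauchy–Schwarz, the derivative of this difference is $o_p(1)$ uniformly near $\theta_0$. The first step is therefore root-$n$ consistent, and
$$\hat\theta=\Theta^*(\theta_0)+o_p(n^{-1/2})=\theta_0+\mathcal I_0^{-1}S(e)+o_p(n^{-1/2}).$$
The same argument applies at $(1+\tau^2)\theta_0$.

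## B Proofs

### B.1 Notation

All measures are completed, so the suprema below are measurable. Let $\phi_\Gamma$ be the $N(0,\Gamma)$ density and $\phi=\phi_I$. Put $a=(1+\tau^2)^{-1/2}$, $b=\tau a$, and
$$e=\Sigma_0^{-1/2}(Y-\mu),\qquad w=\Sigma_0^{-1/2}W,\qquad u=ae+bw,\qquad v=be-aw .$$
The map $(e,w)\mapsto(u,v)$ is orthogonal and is its own inverse. Conditioning on $Y^{\rm sel}$ is the same as conditioning on $u$, and $Y^{\rm inf}-\mu=\Sigma_0^{1/2}v/b$.

The matrices $\Gamma(\theta)=\Sigma_0^{-1/2}\Sigma(\theta)\Sigma_0^{-1/2}$ form a linear space $\mathcal L$ of dimension at most four. With $\Gamma=\Gamma(\hat\theta)$, the density of $(u,v)$ is
$$\phi(u)\phi(v)\Lambda,\qquad \Lambda=\phi_\Gamma(w)/\phi(w).\tag{2}$$

The $n\times k$ matrix $Q_M=b^{-1}\Sigma_0^{1/2}A_M(\theta_0)^\top V_M(\theta_0)^{-1/2}$ has orthonormal columns, and $\lambda=\max_M\|I_{\mathcal P}Q_M\|$. For a uniformly drawn pilot, $\mathbb E\|I_{\mathcal P}Q_M\|_F^2=kN_s/N$.

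Let the columns of $O$ be an orthonormal basis of $\operatorname{col}(\Sigma_0^{-1/2}X_M)$, and set
$$\Pi_M(\theta)=O\{O^\top\Gamma(\theta)^{-1}O\}^{-1}O^\top\Gamma(\theta)^{-1}.$$
Since $A_M(\theta_0)X_M=K_M$,
$$V_M(\theta_0)^{-1/2}A_M(\theta)\Sigma_0^{1/2}=b\,Q_M^\top\Pi_M(\theta),\qquad Q_M^\top\Pi_M(\theta_0)=Q_M^\top .\tag{3}$$
On $\|\theta-\theta_0\|_*\le1/2$, both inverses in $\Pi_M$ have norm at most 2. The first two derivatives of $\Pi_M$, measured in $\|\cdot\|_*$, are therefore bounded there by an absolute constant. We drop the subscript when $M=\hat M$.

### B.2 Empirical-Process Preliminaries

We use the Gaussian tail bound, the Hanson–Wright inequality and Dudley's inequality (Vershynin, 2018, Theorems 6.2.1 and 8.1.6). For $x\ge1$ and $z\sim N(0,I_n)$, each statement below holds with probability at least $1-2e^{-x}$.

**(F1)** For a fixed $k\times n$ matrix $B$, $\|Bz\|\le C_k\|B\|\sqrt x$.

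**(F2)** For a fixed symmetric $F$ and $x\le n$, $|z^\top Fz-\operatorname{tr}F|\le C\|F\|\sqrt{nx}$.

**(F3)** Let $\xi_\theta$ be a centered continuous process on a ball of radius $\delta$ about $\theta_0$, in a normed space of dimension at most four. If its increments have sub-Gaussian norm at most $K$ times the distance, then $\sup_\theta|\xi_\theta-\xi_{\theta_0}|\le CK\delta\sqrt x$.

### B.3 Auxiliary Results

The first lemma turns a local, one-sided density comparison into a total variation bound.

**Lemma B.1.** *Let $f$ be a probability density on $\mathbb R^k$, $G$ a measurable set, $r\ge4$ and $\epsilon\ge0$. Suppose that*
$$\frac{f(t)}{\phi(t)}\le e^\epsilon\,\frac{f(t+h)}{\phi(t+h)}\qquad\text{for all } t\in G,\ \|h\|\le r .$$
*Then $d_{\rm TV}(f,\phi)\le\int_{G^c}f+\epsilon+C_ke^{-r^2/16}$.*

*Proof.* We may assume $\epsilon\le1$. Let $\gamma(t)$ be the standard normal measure of the ball of radius $r$ about $t$. Multiplying by $\phi(t+h)$ and integrating over $h$ gives $f(t)\gamma(t)\le e^\epsilon\phi(t)$ on $G$.

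If $\|t\|\le r/2$, the ball contains the centered ball of radius $r/2$, so $\gamma(t)\ge1-2^{k/2}e^{-r^2/16}$. For such $t\in G$,
$$(f-\phi)_+\le(\epsilon+2^{k/2}e^{-r^2/16})f .$$

If $\|t\|>r/2$, the ball contains the ball of radius $r/4$ about $t-rt/(2\|t\|)$, whose points have norm at most $\|t\|-r/4$. For such $t\in G$,
$$f(t)\le C_ke^{-r\|t\|/4+r^2/32}\le C_ke^{-r^2/16}e^{-\|t\|/4}.$$
Integrate $(f-\phi)_+$ over these two regions and over $G^c$. ∎

**Lemma B.2.** *If $V,V_0$ are positive definite $k\times k$ matrices with $(1-\delta)V_0\preceq V\preceq(1+\delta)V_0$ and $\delta\le1/2$, then $\|V^{-1/2}V_0^{1/2}-I\|\le\sqrt{2k}\,\delta$.*

*Proof.* Let $(\alpha_i^2,p_i)$ and $(\gamma_j^2,q_j)$ be the eigenpairs of $V$ and $V_0$, and put $x_{ij}=\gamma_j/\alpha_i>0$. In these two bases, $I-V^{-1/2}V_0^{1/2}$ has entries $(1-x_{ij})p_i^\top q_j$. The matrix $V^{-1/2}(V-V_0)V_0^{-1/2}$ has entries $(x_{ij}^{-1}-x_{ij})p_i^\top q_j$ and Frobenius norm at most $\sqrt{2k}\,\delta$. Now use $|1-x|\le|x^{-1}-x|$. ∎

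We also use the elementary inequality
$$\Delta(T')\le\Delta(T)+k\gamma+\mathbb P(\|T'-T\|>\gamma\mid u),\qquad\gamma\ge0,\tag{4}$$
which follows by moving each coordinate of $z$ by $\pm\gamma$.

### B.4 Proof of Theorem 3.1 and Corollary 3.2

We may assume $\kappa\le1/4$ and $\delta,\lambda\le1/2$, since otherwise (1) is trivial. Put $Q_M^\circ=(I-I_{\mathcal P})Q_M$ and $\tilde Q_M=Q^\circ_M(Q_M^{\circ\top}Q_M^\circ)^{-1/2}$. The singular values of $Q_M^\circ$ lie in $[\sqrt{1-\lambda^2},1]$, so $\|\tilde Q_M-Q_M\|\le2\lambda$. The columns of $\tilde Q_M$ are orthonormal, and those of $\Sigma_0^{1/2}\tilde Q_M$ span $\mathcal V_M$. Let $t=\tilde Q^\top v$.

**Step 1: A good event.** Given $e$, the matrix $\Gamma$ is fixed and $z=\Gamma^{-1/2}w$ is standard normal. Let $\mathcal G'$ be the part of $\mathcal G$ on which, for all $M\in\mathcal M$ and $x\in\{e,w\}$,
$$\|Q_M^\top x\|\le C\sqrt L,\quad \|(Q_M-\tilde Q_M)^\top x\|\le C\lambda\sqrt L,\quad \|Q_M^\top\{\Pi_M(\hat\theta)-\Pi_M(\theta_0)\}x\|\le C\delta\sqrt L,\tag{5}$$
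$$\|\tilde Q_M^\top(\Gamma^{-1}-I)w\|\le C\delta\sqrt L,\tag{6}$$
$$|z^\top Fz-\operatorname{tr}F|\le C\|F\|\sqrt{n\ell}\qquad\text{for all }F\in\Gamma^{-1/2}\mathcal L\Gamma^{-1/2}.\tag{7}$$

The bounds for $w$ in (5) and (6) follow from (F1), conditionally on $e$. For $x=e$, the first two bounds follow from (F1), and the third from (F3) and the Lipschitz property of $\Pi_M$. For (7), apply (F2), conditionally on $e$, to a $1/2$-net of at most $5^4$ points in the spectral unit ball of the indicated space.

A union bound gives $\mathbb P(\mathcal G\setminus\mathcal G')\le Ce^{-\ell}$. Hence
$$\mathbb P(\mathcal G'^c\mid\mathcal A)\le\mathbb P(\mathcal G^c\mid\mathcal A)+Ce^{-r^2}.\tag{8}$$
Taking $F=I$ in (7) also gives $\|z\|^2\le Cn$ on $\mathcal G'$.

**Step 2: Reduction to $t$.** By (3), $T=RQ^\top\Pi(\hat\theta)v$, where $R=\hat V^{-1/2}V(\theta_0)^{1/2}$. The matrix $V(\theta)$ is monotone and homogeneous in $\Sigma(\theta)$, so Lemma B.2 gives $\|R-I\|\le C\delta$ on $\mathcal G$. Now
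$$T-t=RQ^\top\{\Pi(\hat\theta)-\Pi(\theta_0)\}v+(R-I)Q^\top v+(Q-\tilde Q)^\top v .$$
By (5),
$$\|T-t\|\le C(\delta+\lambda)\sqrt L\qquad\text{on }\mathcal G'.\tag{9}$$

**Step 3: Translating $v$ with $u$ fixed.** Take a point of $\mathcal G'$ and a vector $h$ with $\|h\|\le r$. Replace $v$ by $v+\tilde Qh$, and mark the new quantities with a prime. The selected model is unchanged, and
$$e'=e+b\tilde Qh,\qquad w'=w-g,\qquad g=a\tilde Qh .$$
The definition of $\kappa_r$ gives $\|\Gamma'-\Gamma\|\le\kappa/\sqrt n$. Decompose
$$\log\frac{\Lambda}{\Lambda'}=\log\frac{\phi_\Gamma(w)\phi(w')}{\phi_\Gamma(w')\phi(w)}+\log\frac{\phi_\Gamma(w')}{\phi_{\Gamma'}(w')}.$$

The first term equals $-g^\top(\Gamma^{-1}-I)w+\frac12g^\top(\Gamma^{-1}-I)g$. By (6) and $r\le\sqrt L$, it is at most $Cr\delta\sqrt L$.

For the second term, put $F=\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$ and $\bar z=\Gamma^{-1/2}w'$. Then $\|F\|\le2\kappa/\sqrt n\le1/2$ and $\|\bar z-z\|\le2r$. We use $\log(1+x)\le x$ and $(1+x)^{-1}-1\le-x+2x^2$ for $|x|\le1/2$. The second term equals
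$$\tfrac12\log\det(I+F)+\tfrac12\bar z^\top\{(I+F)^{-1}-I\}\bar z\ \le\ \tfrac12(\operatorname{tr}F-\bar z^\top F\bar z)+\|F\|^2\|\bar z\|^2 .$$
Since $r\le\sqrt n$, we have $\|\bar z\|^2\le Cn$ and $|\bar z^\top F\bar z-z^\top Fz|\le C\kappa r$. By (7), the second term is at most $C(\kappa\sqrt\ell+\kappa r+\kappa^2)\le C\kappa\sqrt\ell$. Therefore
$$\log(\Lambda/\Lambda')\le\epsilon:=C(\kappa\sqrt\ell+r\delta\sqrt L).\tag{10}$$
The translated point was not required to lie in $\mathcal G'$.

**Step 4: Conclusion.** Condition on $u$, which fixes $\tilde Q$, and on $v_\perp=v-\tilde Qt$. By (2), the conditional density of $t$ is proportional to $\phi(t)\Lambda(u,v_\perp+\tilde Qt)$. By (10), Lemma B.1 applies with $G$ the corresponding section of $\mathcal G'$. Averaging over $v_\perp$ gives
$$\Delta(t)\le\mathbb P(\mathcal G'^c\mid u)+\epsilon+Ce^{-r^2/16}.$$
Combine this with (4) and (9), average over $\mathcal A$, and use (8). This proves (1).

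For Corollary 3.2, take $\pi=1$ and $\delta=\kappa/\sqrt H$, and note that $L\le r^2H$. Let $n\to\infty$, then $\kappa\to0$, then $r\to\infty$. ∎

### B.5 Proof of Proposition 3.3

For any vector $\beta^\circ$, put
$$\Omega(\theta)=X_M^\top\Sigma(\theta)^{-1}X_M,\qquad g(\theta)=X_M^\top\Sigma(\theta)^{-1}(\mu-X_M\beta^\circ).$$
Then $\beta_M(\theta)=K_M\{\beta^\circ+\Omega(\theta)^{-1}g(\theta)\}$. Write $\Omega_0=\Omega(\theta_0)$ and note that $K_M^\top(K_M\Omega_0^{-1}K_M^\top)^{-1}K_M\preceq\Omega_0$. When $M=\hat M$ and $\|\hat\theta-\theta_0\|_*\le1/2$, it follows that
$$\|T^D-T\|\le C\|\Omega_0^{-1/2}\{g(\hat\theta)-g(\theta_0)\}\|+C\|\hat\theta-\theta_0\|_*\|\Omega_0^{-1/2}g(\theta_0)\|.\tag{11}$$

For (b), let $\beta^\circ$ be the population projection. Step 2.3 of the main proof in LZC establishes three facts under their Assumptions 1, 3 and 4. They are $\|\Omega_0^{-1}\|=O_p(1/N)$, $\|g(\theta_0)\|=O_p(\sqrt N)$, and
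$$\sup_{\|\theta-\theta_0\|\le\delta_N}\|g(\theta)-g(\theta_0)\|=O_p(\sqrt N\delta_N)$$
for every deterministic $\delta_N\downarrow0$. These facts concern only the design and do not involve the pilot. Substituting them in (11) gives (b).

For (a) and (c), linearly transform $(1,x_{i,M_I})$ to $\tilde x_i$ with $\sum_i\tilde x_i\tilde x_i^\top=I$. Let $\beta^\circ$ be the least squares coefficient of $m(x_i)$ on $\tilde x_i$, with residuals $\varrho_i\in\mathbb R^2$. Put $\Omega_i(\theta)=\{D+\sigma^2(Z_i^\top Z_i)^{-1}\}^{-1}$. Then
$$\Omega(\theta)=\sum_i\Omega_i(\theta)\otimes\tilde x_i\tilde x_i^\top,\qquad g(\theta)=\sum_i\{\Omega_i(\theta)\varrho_i\}\otimes\tilde x_i,\qquad \sum_i\varrho_i\otimes\tilde x_i=0 .$$
In case (a), $g\equiv0$, so $\beta_M(\theta)$ is constant.

In case (c), $\mathbb Eg(\theta)=0$. Near $\theta_0$, the matrices $\Omega_i(\theta)$ are uniformly Lipschitz and bounded above and below, so $\|\Omega_0^{-1}\|\le C$. For a unit vector $q$, we can write $q^\top g(\theta)=\sum_iq_i^\top\Omega_i(\theta)\varrho_i$ with $\sum_i\|q_i\|^2=1$. By Hoeffding's inequality, this variable has sub-Gaussian norm at most $CB$, and its increments have norm at most $CB\|\theta-\theta'\|$. Apply (F3), with a union bound over $\mathcal M$ and over a $1/2$-net of at most $5^d$ unit vectors. Then (11) gives (c).

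The last assertion follows from (4). ∎

### B.6 Proof of Theorem 3.4

**The example.** Let $t_i=(-1,0,1)^\top$, $\sigma_0^2=1$ and $D_0=\operatorname{diag}(2/3,1/2)$. Take one covariate $x_i=\pm1$ with $\bar x\to0$. Let $m(x)=(\gamma x,0)^\top$, where $\gamma=cN^{-1/4}$ and $c$ is a large constant. The participant-level least squares estimates satisfy $\hat\eta_i\sim N\{m(x_i),I_2\}$. Let $M_I=M_S=\{1\}$, and report the coefficient of $x$ in the intercept.

Put $\varepsilon_i=\hat\eta_{i1}-\gamma x_i$. Let $q$ be the unit vector along $x-\bar x1$, and let $g=q^\top\varepsilon$. The least squares estimate of $\gamma$ is $\hat\gamma=\gamma+g/\|x-\bar x1\|$. Threshold it to $\tilde\gamma=\hat\gamma\,1\{|\hat\gamma|>cN^{-1/4}\}$.

Let $\hat\Psi$ be the average outer product of the residuals $\hat\eta_i-(\tilde\gamma x_i,0)^\top$. With $\hat\sigma^2$ as in Section 5, set $\hat D=\hat\Psi-\hat\sigma^2\operatorname{diag}(1/3,1/2)$. Use a default on the vanishing event that this estimate is inadmissible.

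A shift allowed in $\kappa_r$ leaves $\hat\sigma^2$ unchanged and moves $(\hat\eta_i)_i$ by at most $r$ in norm. Uniformly over these shifts, $\tilde\gamma-\gamma=O_p(N^{-1/4})$, and hence $\hat\Psi=I+O_p(N^{-1/2})$. This proves root-$N$ consistency and $\kappa_r=O_p(1)$.

**What the selector sees.** With probability tending to one, $\tilde\gamma=0$ exactly when $g\le0$. Thus
$$N\hat\Psi_{11}=\|\varepsilon\|^2+c^2\sqrt N\,1\{g\le0\}+o_p(\sqrt N).$$
The participant-level intercepts of $Y^{\rm sel}$, less $\gamma x$, form the vector $y=\varepsilon+\hat\Psi_{11}^{1/2}\xi$. Here $\xi\sim N(0,I_N)$ is independent of $Y$. Define
$$U_1=q^\top y=g+q^\top\xi+o_p(1),\qquad U_2=\frac{\|y\|^2-2N}{\sqrt N}=c^2\,1\{g\le0\}+\zeta+o_p(1),$$
where
$$\zeta=N^{-1/2}\{2(\|\varepsilon\|^2-N)+2\varepsilon^\top\xi+\|\xi\|^2-N\}$$
has mean 0 and variance 14.

**The selection event.** Write $z=z_{1-\alpha/2}$ and let $\mathcal A_N=\{U_1\le-2z,\ U_2\le c^2/2\}$. The number $p_0=\mathbb P(g>0,\ g+q^\top\xi<-2z)$ is positive and depends on neither $N$ nor $c$. By Chebyshev's inequality,
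$$\liminf\mathbb P(\mathcal A_N)\ge p_0-56c^{-4},\qquad \limsup\mathbb P(\mathcal A_N,\ g\le0)\le56c^{-4}.$$

In this balanced design, generalized least squares reduces to least squares on the $\hat\eta_i$. Hence $T^D=(2g-U_1)/(2\hat\Psi_{11})^{1/2}$, which exceeds $z$ on $\mathcal A_N\cap\{g>0,\ \hat\Psi_{11}<2\}$. The limiting conditional coverage is therefore at most $56/(p_0c^4-56)$. This is below $\eta$ for large $c$. ∎

The dependence of $m$ on $N$ is inessential. One may subtract $\gamma x_i$ from the outcomes and let the estimator and selector add it back. With i.i.d. signs $x_i$, this gives a fixed population satisfying Assumptions 1, 3 and 4 of LZC.

### B.7 Proof of Theorem 4.1

The proof is a conditional version of Le Cam's contiguity argument (van der Vaart, 1998, Chapter 6). Let $\mathbb P_0$ be the law under which $u$ and $v$ are independent standard normal vectors. By (2), $d\mathbb P/d\mathbb P_0=\Lambda$. Stochastic orders below refer to $\mathbb P_0$.

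**Step 1: A conditional limit under $\mathbb P_0$.** Put $B_i=2^{-1/2}\sum_j(\mathcal I_0^{-1/2})_{ij}E_j$. Then $\operatorname{tr}(B_iB_j)=1\{i=j\}$, and Assumption C gives $\|B_i\|=O(n^{-1/2})$. For $x\in\mathbb R^n$, define
$$s_x=\mathcal I_0^{-1/2}S(x)=\left\{(x^\top B_ix-\operatorname{tr}B_i)/\sqrt2\right\}_{i\le4}.$$
Also let $s_\times=(u^\top B_iv)_{i\le4}$, $t=Q^\top v$ and $\Xi=(t,s_v,s_\times)$.

Given $u$, a fixed linear combination of the coordinates of $\Xi$ has the form $y^\top v+(v^\top Bv-\operatorname{tr}B)/\sqrt2$, with $\|B\|=O(n^{-1/2})$. Diagonalizing $B$ shows that its log characteristic function at 1 is
$$-\tfrac12(\|y\|^2+\|B\|_F^2)\{1+O(\|B\|)\}.$$
Moreover, $u^\top B_iB_ju=1\{i=j\}+o_p(1)$. By (F1) and a union bound, $\max_M\|Q_M^\top B_iu\|=O_p(\sqrt{H/n})=o_p(1)$.

Hence the conditional law of $\Xi$ given $u$ converges weakly, in probability, to $N(0,I_{k+8})$. The same calculation shows that $s_u$ is asymptotically standard normal, and therefore so is $(s_u,\Xi)$.

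**Step 2: The likelihood ratio.** By Assumption D, $h=\mathcal I_0^{1/2}(\hat\theta-\theta_0)=s_e+o_p(1)$. Put $F=\Gamma-I=\sqrt2\sum_ih_iB_i$. Expanding (2),
$$\log\Lambda=\tfrac12(w^\top Fw-\operatorname{tr}F)+\tfrac14\operatorname{tr}F^2-\tfrac12w^\top F^2w+O_p(n\|F\|^3)=s_e^\top s_w-\tfrac12\|s_e\|^2+o_p(1).$$
Write $\Lambda^*=\exp(s_e^\top s_w-\|s_e\|^2/2)$. The relations
$$s_e=a^2s_u+b^2s_v+\sqrt2ab\,s_\times,\qquad s_w=b^2s_u+a^2s_v-\sqrt2ab\,s_\times,$$
$$s_3:=\sqrt2ab\,(s_u-s_v)+(b^2-a^2)s_\times$$
define an orthogonal transformation. In the limit, $s_e,s_w,s_3,t$ are thus independent standard normal vectors, and $\Lambda^*$ has mean one. Since $\mathbb E_0\Lambda=1$, the sequence $\Lambda$ is uniformly integrable. In particular, every $o_p(1)$ term is also negligible under $\mathbb P$.

**Step 3: A conditional limit under $\mathbb P$.** Tilt the Gaussian limit by $\Lambda^*$. Under the tilted law, $s_e$, $s_w-s_e$, $s_3$ and $t$ are independent standard normal vectors. Also,
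$$s_u-s_e=b^2(s_w-s_e)+\sqrt2ab\,s_3$$
has covariance $(1-a^4)I=\omega I$. It follows that $\tilde s=s_e-\omega^{-1}(s_u-s_e)$ is uncorrelated with $s_u$ and has covariance $(1+\omega^{-1})I$. Therefore
$$\zeta=\left(t,\ \tilde s/\sqrt{1+\omega^{-1}}\right)$$
is standard normal and independent of $s_u$ under the tilted limit.

Let $\psi$ be bounded and continuous, with zero standard normal mean. In the finite sample,
$$\mathbb E\left|\mathbb E\{\psi(\zeta)\mid u\}\right|=\mathbb E_0\left|\mathbb E_0\{\psi(\zeta)\Lambda\mid u\}\right| .$$
Replace $\Lambda$ by $\min(\Lambda^*,K)$. By Step 2, the resulting error vanishes as $n\to\infty$ and then $K\to\infty$.

The new integrand is a bounded continuous function of $(s_u,\Xi)$. By Step 1 and the tightness of $s_u$, the right side converges to the corresponding Gaussian expression, in which the conditioning is on $s_u$. That expression tends to zero as $K\to\infty$, by the independence just shown. So under $\mathbb P$, the conditional law of $\zeta$ given $u$ converges weakly, in probability, to $N(0,I_{k+4})$.

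**Step 4: Linearization.** Under $\mathbb P_0$, Assumption D applies to both $Y$ and $Y^{\rm sel}$. It gives $\mathcal I_0^{1/2}(\hat\theta^{\rm inf}-\theta_0)=\tilde s+o_p(1)$.

Let $V_0=V_{\hat M}(\theta_0)$, let $J$ be the derivative of $\beta_{\hat M}(\theta)$ at $\theta_0$, and put $G=V_0^{-1/2}J\mathcal I_0^{-1/2}$. The matrix $G$ is a function of $u$, and it is bounded by (3) and Assumption C. Again by (3),
$$V_0^{-1/2}(\tilde\beta-\beta^D_{\hat M})=t+Q^\top\{\Pi(\hat\theta^{\rm inf})-\Pi(\theta_0)\}(v+b\,\Sigma_0^{-1/2}\mu).$$
Expand $\Pi$ to first order. The remainder contributes $O_p(n^{-1}\sqrt n)$. Also $Q^\top\partial_j\Pi(\theta_0)v=O_p(1)$, because $v$ is independent of $u$ under $\mathbb P_0$. The display therefore equals $t+G\tilde s+o_p(1)$.

The $j$th column of $V_0^{-1/2}(\hat J-J)$ is
$$b\,Q^\top\partial_j\Pi(\theta_0)e+b\,Q^\top\{\partial_j\Pi(\hat\theta)-\partial_j\Pi(\theta_0)\}\Sigma_0^{-1/2}Y .$$
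The first term is $O_p(\sqrt H)$ by (F1) and a union bound, and the second is $O_p(1)$. Both are $o_p(\sqrt n)$. Furthermore, $\mathcal I(\hat\theta)-\mathcal I_0=O_p(\sqrt n)$. Hence
$$V_0^{-1/2}\tilde VV_0^{-1/2}=I+(1+\omega^{-1})GG^\top+o_p(1).$$

Let $V_1=V_0^{1/2}\{I+(1+\omega^{-1})GG^\top\}V_0^{1/2}$. Lemma B.2 gives $\tilde V^{-1/2}V_1^{1/2}=I+o_p(1)$, so
$$\tilde V^{-1/2}(\tilde\beta-\beta_{\hat M}^D)=R(u)\zeta+o_p(1),\qquad R(u)=V_1^{-1/2}V_0^{1/2}\left(I,\ \sqrt{1+\omega^{-1}}\,G\right).$$
The matrix $R(u)$ has orthonormal rows. It maps the standard normal law to $N(0,I_k)$ and does not increase bounded-Lipschitz distance. Step 3, Pólya's theorem and (4) complete the proof. ∎

### B.8 Proof of Proposition 5.1

Fix $q$. Put $f^0_i=q^\top m(x_i)$ and $\varepsilon_i=q^\top\hat\eta_i-f_i^0$. The $\varepsilon_i$ are independent centered Gaussians, with variances $q^\top(D_0+\sigma_0^2G_i)q$ bounded by a constant $\bar v$.

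A shift allowed in $\kappa_r$ has its $i$th block in $\operatorname{col}(Z_i)$, so it leaves $\hat\sigma^2$ unchanged. It changes $\varepsilon$ to $\varepsilon+s$ with $\|s\|\le\sqrt{\bar v}\,r$. The vector $s$ lies in one of $|\mathcal M|$ fixed subspaces of dimension at most $k$. Writing $g=f-f^0$, the shifted minimum is
$$R_q(s)=\|\varepsilon+s\|^2+\inf_{f\in\mathcal F}\Psi_s(f),\qquad \Psi_s(f)=\|g\|^2-2(\varepsilon+s)^\top g+\operatorname{pen}(f).$$

Let $f'$ be the center of a covering ball that contains $f$, and put $g'=f'-f^0$. Then
$$\mathbb E\exp\left\{\frac{2\varepsilon^\top g'-\|g'\|^2/4}{8\bar v}\right\}\le1,\qquad
2\varepsilon^\top g-\frac{\|g\|^2}2\le2\varepsilon^\top g'-\frac{\|g'\|^2}4+\frac{2\|\varepsilon\|}{\sqrt n}+1 .$$
Let $B=C(n\rho^2+\ell)$. Take a union bound over the centers and use (F1) and (F2). With probability at least $1-Ce^{-\ell}$, all of the following hold:

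- $\Psi_0(f)\ge\frac12\|g\|^2-B$ for every $f\in\mathcal F$, and $\Psi_0(f^*)\le B$;
- $\left|\|\varepsilon\|^2-\mathbb E\|\varepsilon\|^2\right|\le C\sqrt{n\ell}$ and $|\hat\sigma^2-\sigma_0^2|\le C\sqrt{\ell/n}$;
- $|s^\top\varepsilon|\le Cr\sqrt L$ for every allowed $s$.

The first item gives $|R_q(0)-\|\varepsilon\|^2|\le B$. Together with the second, this proves the bound on $\|\hat\theta-\theta_0\|$.

For an allowed $s$, we have $\|s\|\le C\sqrt B$. If $\Psi_s(f)\le\Psi_s(f^*)$, then
$$\tfrac12\|g\|^2-B-2\|s\|\|g\|\le B+2\|s\|\sqrt B,$$
so $\|g\|\le C\sqrt B$. The infima of both $\Psi_s$ and $\Psi_0$ may therefore be restricted to this ball, on which $|\Psi_s-\Psi_0|\le Cr\sqrt B$. With the third item,
$$|R_q(s)-R_q(0)|\le Cr(\sqrt n\,\rho+\sqrt L).$$
Dividing by $|\mathcal J|$ and multiplying by $\sqrt n$ gives the bound on $\kappa_r$.

Finally, $r\le\sqrt n$, so all the shifted estimates lie within $C\sqrt{c_1}$ of $\theta_0$. For small $c_1$, the default value is never used on this event. ∎
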